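\documentclass{article}
\usepackage[a4paper,total={6in,8.6in}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,esint,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\HH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cI}{\mathcal I}
\newcommand{\cM}{\mathcal M}
\newcommand{\Tl}{\mathbb T_\ell}
\newcommand{\hl}{\widehat\lambda}
\newcommand{\hf}{\widehat f}
\newcommand{\hC}{\widehat C}
\newcommand{\hG}{\widehat G}
\newcommand{\hW}{\widehat W}
\newcommand{\hL}{\widehat L_n}
\newcommand{\cell}{\mathsf a}
\newcommand{\mm}{\mathsf m}
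\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{The Diffusion Learned by an Overfitted Generator Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Energy-based kernel methods estimate the infinitesimal generator of a reversible diffusion from its Dirichlet form evaluated at $n$ sample points. When the ridge parameter $\gamma$ is too small, they return spurious eigenvalues near zero. We show that these eigenvalues are, asymptotically, the spectrum of another diffusion. We consider Mat\'ern-type kernels of any smoothness $\nu>1$ on the $d$-dimensional torus, and set $\kappa=1+2(\nu-1)/d$. The estimator is consistent if and only if $\gamma\to0$ and $n^\kappa\gamma\to\infty$, with no logarithmic factor and no source condition. At the critical scale it learns a strictly slower diffusion, given by a variational problem on a Poisson process. Below that scale, its rescaled eigenpairs converge to those of $p^{-1}\dv(\rho^\kappa\nabla)$, where $p$ is the invariant density and $\rho$ the sampling density. The diffusion coefficient supplied to the method is then forgotten. As a consequence, for Langevin dynamics at temperature $T$ there is exactly one sampling law for which overfitting only rescales time: the Boltzmann law at temperature $\kappa T$.
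\end{abstract}

\section{Introduction}

Reversible diffusions are a standard model for systems in thermal equilibrium. Their time scales and metastable states are described by the leading eigenpairs of the infinitesimal generator (IG). These eigenpairs are critical points of the energy, which is an equilibrium average of a squared gradient. Hence they can be estimated from equilibrium samples and the diffusion coefficient, without knowing the drift.

Kostic, Lounici, Halconruy, Devergne and Pontil \cite{K24} build a learning theory on this observation. They estimate the resolvent of the IG in a reproducing kernel Hilbert space (RKHS) by minimizing an energy-based risk with ridge parameter $\gamma$. They report that competing estimators produce many spurious eigenvalues near zero, and they prove spectral bounds for their own estimator when $\gamma$ is suitably tuned. Some regularization is necessary, because the empirical energy vanishes on every function that is flat at the sample points, whatever its values there.

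We ask what this estimator estimates once it starts to overfit. One might expect its leading eigenfunctions to be noise, or to concentrate on a few isolated points. We prove that they converge to the eigenfunctions of a deterministic second-order operator. The penalty has order higher than two, but its interaction with the flatness constraints produces a new diffusion coefficient on large scales.

\medskip\noindent\textbf{Related work~~}
The regularized empirical energy was used to estimate Poincar\'e constants in \cite{P20}, and the whole spectrum by Pillaud-Vivien and Bach \cite{PB23}. The latter point out the obstruction caused by flat functions, and prove consistency when $\gamma\to0$ and $\sqrt n\,\gamma\to\infty$. The analysis of \cite{K24} gives rates under a regularity condition. Its concentration step requires $n\gamma^\tau$ to dominate a logarithm, where $\tau\ge1/\kappa$ for the kernels considered here. Galerkin versions are studied in \cite{CB24}, kernel selection in \cite{A26}, and minimax rates for weighted Laplacians, attained by other estimators, in \cite{CD25}. Importance weights were brought into the energy-based risk in \cite{D24}; see also \cite{K26}, and \cite{G26} for reweighting from a higher temperature. The guarantees for energy-based estimators concern the regime in which the empirical energy approximates the true one. To our knowledge, neither the exact extent of this regime nor the limit outside it was known.

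In regression, ridgeless estimators with Sobolev kernels are inconsistent in fixed dimension because they fit label noise \cite{RZ19,B22}, and training with gradient data has been analyzed in high-dimensional random feature models \cite{F25}. Our problem has no labels. It is closer to the continuum limits of graph Laplacians, where powers of the sampling density also appear \cite{CL06}, and in particular to the limit on Poisson clouds at the percolation scale \cite{BC22}. Our proof follows the variational approach to stochastic homogenization \cite{JKO}, with a lower bound in the spirit of two-scale convergence in the mean \cite{BMW}. Higher-order penalties in periodic homogenization are studied in \cite{FM}. We also use an idea of Krieg and Sonnleitner \cite{KS}: sampling inequalities \cite{NWW} applied at a locally chosen radius lose no logarithm if one gives up some integrability.

\medskip\noindent\textbf{Contributions~~}
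We obtain: \textbf{1)} the limit of the empirical eigenpairs in every regime of vanishing regularization, including the ridgeless one (Theorem~\ref{thm:main}); \textbf{2)} a necessary and sufficient condition for spectral consistency, assuming only continuous coefficients (Corollary~\ref{cor:iff}); \textbf{3)} a characterization of the sampling laws for which overfitting is benign (Theorem~\ref{thm:benign}); \textbf{4)} a proof that rank reduction does not remove the spurious eigenvalues (Proposition~\ref{prop:rrr}).

\section{Background and the problem}\label{sec:problem}

We first recall the generator and its estimators. The notation used in the proofs is collected in Table~\ref{tab} of the appendix.

\medskip\noindent\textbf{Generator and energy~~}
The state space is $\X=\R^d/\Z^d$, with $d\ge1$. Let $\pi(dx)=p(x)dx$ be the invariant law, and let $\|\cdot\|_\pi$ be the norm of $\mathcal L^2_\pi$. Given a continuous field $a$ of symmetric positive definite matrices, let
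\[
L[a]=p^{-1}\dv(a\nabla)
\]
be the self-adjoint operator on $\mathcal L^2_\pi$ such that $-L[a]$ has the form $\int\nabla f^\top a\nabla f\,dx$ on $H^1(\X)$. Its eigenvalues are $0=\lambda_1[a]>\lambda_2[a]\ge\cdots$. The IG of the reversible diffusion with diffusion matrix $D$ is $L=L[pD]$, and we write $\lambda_j=\lambda_j[pD]$. In the notation of \cite{K24}, $D=ss^\top$.

\begin{example}[Langevin]\label{ex:langevin}
For $dX_s=-\nabla V(X_s)ds+\sqrt{2T}\,dW_s$ we have $p\propto e^{-V/T}$, $D=TI$ and $L=T\Delta-\nabla V\cdot\nabla$.
\end{example}

\noindent\textbf{Learning in an RKHS~~}
The data $x_1,\dots,x_n$ are i.i.d.\ with density $\rho$. The matrix $D$ and the weight $w=p/\rho$ are known. The setting of \cite{K24} is $\rho=p$, in which case $w=1$ and $p$ need not be known. The space $\HH$ is the RKHS of a kernel $k$. We assume throughout:

\begin{enumerate}[leftmargin=7ex]
\item[\textbf{(EL)}] \emph{Ellipticity.} The densities $p$ and $\rho$ are continuous and positive, and $D$ is continuous, symmetric and positive definite.
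\item[\textbf{(SK)}] \emph{Sobolev kernel.} $k(x,x')=\sum_{\omega\in2\pi\Z^d}\tilde k(\omega)e^{i\omega\cdot(x-x')}$, where $\tilde k$ is positive and even, and $|\omega|^{2m}\tilde k(\omega)\to1$ as $|\omega|\to\infty$, for a real number $m>1+d/2$.
\end{enumerate}

Up to a factor that can be absorbed in $\gamma$, (SK) covers all periodized Mat\'ern kernels of smoothness $\nu=m-d/2>1$. These are exactly the Mat\'ern kernels for which gradients can be evaluated pointwise on $\HH$.

\medskip\noindent\textbf{Empirical risk minimization~~}
Write $|v|_A^2=v^\top Av$. For a fixed shift $\mu>0$ and a deterministic sequence $\gamma_n>0$, let
\begin{equation}\label{eq:forms}
\|f\|_n^2=\frac1n\sum_{i=1}^n w(x_i)f(x_i)^2,\qquad
Q_n(f)=\frac1n\sum_{i=1}^n w(x_i)|\nabla f(x_i)|^2_{D(x_i)}+\mu\gamma_n\|f\|_\HH^2 .
\end{equation}
Let $\hC$ and $\hW$ be the operators on $\HH$ that represent $\|\cdot\|_n^2$ and $\mu\|\cdot\|_n^2+Q_n$. The kernel ridge regression (KRR) and reduced rank regression (RRR) estimators of $(\mu-L)^{-1}$ introduced in \cite{K24} are
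\[
\hG=\hW^{-1}\hC\qquad\text{and}\qquad \hG^r=\hG\widehat P_r ,
\]
where $\widehat P_r$ is the orthogonal projector onto $r\le n$ leading eigenvectors of $\hC\hW^{-1}\hC$. We write the nonzero eigenvalues of $\hG$ as $(\mu-\hl_j)^{-1}$, with $\hl_1\ge\dots\ge\hl_n$, and define $\hl^r_j$ from $\hG^r$ in the same way. The eigenfunctions $\hf_j$ of $\hG$ satisfy
\begin{equation}\label{eq:pencil}
Q_n(\hf_j,v)=-\hl_j\langle\hf_j,v\rangle_n\qquad\text{for all }v\in\HH .
\end{equation}
We take them orthogonal for $\langle\cdot,\cdot\rangle_n$, with $\|\hf_j\|_\pi=1$. For $w=1$ and $D=I$, \eqref{eq:pencil} is also the eigenproblem of \cite{PB23}.

\medskip\noindent\textbf{The problem~~}
Given numbers $\vartheta_n>0$, we write $\hL/\vartheta_n\to L[a]$ if, for every fixed $j$,
\[
\hl_j/\vartheta_n\to\lambda_j[a]\quad\text{and}\quad
\dist_{\mathcal L^2_\pi}\big(\hf_j,\ \ker(L[a]-\lambda_j[a])\big)\to0
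\qquad\text{in probability.}
\]
The estimator is \emph{consistent} if $\hL\to L$. We want to find $\vartheta_n$ and $a$ when it is not. The answer depends on
\begin{equation}\label{eq:t}
q=m-1,\qquad \kappa=\frac{2q}{d}=1+\frac{2(\nu-1)}d,\qquad t_n=\mu\gamma_n n^{\kappa}.
\end{equation}

\section{Effective energy framework}\label{sec:cell}

On the scale $n^{-1/d}$ the sample looks like a Poisson process. A function with a given average slope can lower its empirical energy by flattening at the points, and it pays for this in RKHS norm. The gain and the cost are comparable when $t_n$ is of order one. In this section we define the optimal trade-off.

Fix an integer $M>q$, let $\Delta_hg=g(\cdot+h)-g$, and define the energy density
\[
e[g](y)=c_0\int_{\R^d}|\Delta_h^Mg(y)|^2\,\frac{dh}{|h|^{d+2q}},
\qquad\text{where}\quad c_0\int_{\R^d}|e^{ih\cdot\omega}-1|^{2M}\frac{dh}{|h|^{d+2q}}=|\omega|^{2q}.
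\]
Thus $\int e[g]$ is the squared homogeneous $H^q$ norm of $g$, for integer and fractional $q$ alike. Let $\square_z=z+[0,1)^d$.

Let $\Pi$ be a Poisson process on $\R^d$ of intensity $\varrho>0$. A continuous random field $g=g_\Pi:\R^d\to\R^d$, measurable with respect to $\Pi$, is \emph{stationary} if $g_{\Pi+h}(\cdot+h)=g_\Pi$ almost surely for each $h$. It is \emph{admissible} if in addition it is almost surely a gradient, and
\[
\tn{g}^2:=\EE\Big[\int_{\square_0}e[g]+\sum_{y\in\Pi\cap\square_0}|g(y)|^2\Big]<\infty .
\]
For a matrix $A\succ0$ and $\xi\in\R^d$, the \emph{cell problem} is
\begin{equation}\label{eq:cell}
\xi^\top\cell(\varrho,A)\,\xi=\min\Big\{\EE\Big[\int_{\square_0}e[g]+\sum_{y\in\Pi\cap\square_0}|g(y)|_A^2\Big]\ :\ g\text{ admissible},\ \EE g(0)=\xi\Big\}.
\end{equation}
We also allow $A=\infty$. This means that the sum is dropped and $g$ must vanish on $\Pi$. We set $\Sigma(A)=\cell(1,A)$.

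\begin{proposition}\label{prop:cell}
Problem \eqref{eq:cell} has a unique minimizer, which is linear in $\xi$, and it defines a positive definite matrix. Moreover:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\cell(\varrho,A)=\varrho^\kappa\Sigma(\varrho^{1-\kappa}A)$. There are scalars $\varsigma(\beta)$ and $c_\star\in(0,\infty)$ such that $\Sigma(\beta I)=\varsigma(\beta)I$ and $\Sigma(\infty)=c_\star I$.
\item $\Sigma$ is continuous and nondecreasing, $\Sigma\preceq c_\star I$, and $t\mapsto t\Sigma(A/t)$ is nondecreasing.
\item For finite $A$,
\[
\Sigma(A)\preceq\big(A^{-1}+\Gamma(A)\big)^{-1}\prec A,\qquad\text{where}\quad
\Gamma(A)=\frac1{(2\pi)^d}\int_{\R^d}\frac{\omega\omega^\top\,d\omega}{|\omega|^{2m}+|\omega|_A^2}.
\]
\item For finite $A$, $t\Sigma(A/t)\to A$ as $t\to\infty$, and $\Sigma(A/t)\to c_\star I$ as $t\to0$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:cell}. The \emph{effective coefficients} are
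\begin{equation}\label{eq:at}
a_t=t\rho^\kappa\,\Sigma\Big(\frac{pD}{t\rho^\kappa}\Big)\quad(0<t<\infty),\qquad\qquad a_0=c_\star\rho^\kappa I .
\end{equation}
By Proposition~\ref{prop:cell}, $a_t\prec pD$ everywhere, $a_t$ increases to $pD$ as $t\to\infty$, and $a_t/t$ increases to $a_0$ as $t\downarrow0$.

\section{Spectral limits}\label{sec:limits}

Our main result identifies the limit of the KRR estimator. Every sequence $\gamma_n\to0$ has a subsequence in one of its three cases.

\begin{theorem}\label{thm:main}
Let (EL) and (SK) hold, and let $\gamma_n\to0$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item If $t_n\to\infty$, then $\hL\to L$.
\item If $t_n\to t\in(0,\infty)$, then $\hL\to L[a_t]$. There is $\theta<1$ such that $|\lambda_j[a_t]|\le\theta|\lambda_j|$ for all $j$.
\item If $t_n\to0$, at any speed, then $\hL/t_n\to L[a_0]=c_\star\,p^{-1}\dv(\rho^\kappa\nabla)$.
\end{enumerate}
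\end{theorem}

\noindent\emph{Proof sketch.}
The form $Q_n$ is nonlocal, it involves point values of the gradient, and it degenerates in the holes of the sample. A sampling inequality with a random radius shows that it still controls a $W^{1,\alpha}$ norm with $\alpha<2$, which gives compactness (Appendix~\ref{app:sampling}). To bound the energy from above, we glue minimizers of \eqref{eq:cell} with a partition of unity that is flat at every sample point. The gluing preserves the constraints $\nabla f(x_i)=0$ exactly, so $\gamma_n$ may be arbitrarily small. To bound it from below, we average a trial function over translations, conditionally on a Poisson process contained in the sample, and obtain a competitor in \eqref{eq:cell} (Appendix~\ref{app:energy}). The two bounds give norm convergence of resolvents (Appendix~\ref{app:spectral}). \hfill$\Box$

\medskip
In case (iii), any fixed number of eigenvalues collapses to zero, while their ratios and eigenspaces have deterministic limits. The limiting diffusion has the correct invariant law. Its diffusivity is $c_\star\rho^\kappa/p$, which does not involve the physical prior $D$.

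\begin{remark}[Ridgeless limit]\label{rem:ridgeless}
Minimizing $Q_n/t_n$ over functions with prescribed sample values gives a quadratic form on $\R^n$. For fixed $n$ and $\gamma\downarrow0$, it increases to
\[
u\mapsto n^{-\kappa}\min\{\|f\|_\HH^2:\ f(x_i)=u_i,\ \nabla f(x_i)=0\text{ for all }i\}.
\]
Since (iii) puts no lower bound on $\gamma_n$, a diagonal argument shows that the eigenvalues of this form relative to $\|\cdot\|_n^2$ also converge to $-\lambda_j[a_0]$.
\end{remark}

The first consequence is the exact range of consistency. The choices of $\gamma_n$ made in \cite[Theorem~2]{K24} lie inside it.

\begin{corollary}\label{cor:iff}
The KRR estimator is consistent if and only if $\gamma_n\to0$ and $n^\kappa\gamma_n\to\infty$. If this condition fails, then already $\hl_1$ or $\hl_2$ is inconsistent.
\end{corollary}

In general $a_t$ is not a constant multiple of $pD$, so overfitting changes more than the unit of time. However, \eqref{eq:at} shows that the distortion depends on the position only through $pD/\rho^\kappa$. It can therefore be made uniform by the choice of the sampling law.

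\begin{theorem}\label{thm:benign}
Let (EL) and (SK) hold.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item Suppose that $D=D_0I$ for a scalar function $D_0$, and that $\rho=(pD_0)^{1/\kappa}/Z$, where $Z$ is the normalizing constant. Then for every sequence $\gamma_n\to0$,
\[
\hL/\vartheta_n\to L,\qquad\text{where}\quad\vartheta_n=\varsigma(\beta_n)/\beta_n\quad\text{and}\quad\beta_n=Z^\kappa/t_n .
\]
\item Conversely, if $t_n\to0$ and $\hL/\vartheta_n\to L$ for some numbers $\vartheta_n>0$, then $D$ and $\rho$ have the form in (i).
\end{enumerate}
\end{theorem}

In Example~\ref{ex:langevin}, this law is $\rho\propto e^{-V/(\kappa T)}$. For the Mat\'ern kernel with $\nu=3/2$, one samples at temperature $(1+1/d)T$ and reweights. All eigenspaces and all ratios of nonzero eigenvalues are then estimated consistently, however fast $\gamma_n$ tends to zero.

Finally, the rank constraint is not a substitute for the ridge.

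\begin{proposition}\label{prop:rrr}
Let $\gamma_n\to0$. The following limits hold in probability.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item If $r=r_n\to\infty$, then $\hl_j^r-\hl_j\to0$ for every $j$.
\item If $r$ is fixed and $t_n\to0$, then $\hl^r_j\to0$ for every $j\le r$.
\end{enumerate}
\end{proposition}

\section{Examples}\label{sec:examples}

We make the limits explicit in three cases. The computations are in Appendix~\ref{app:examples}.

\medskip\noindent\textbf{Brownian motion~~}
Let $p=\rho=1$, $D=I$ and $t_n\to t\in(0,\infty)$. Let $\mathcal N_n=\tr[(W_\mu+\mu\gamma_n)^{-1}W_\mu]$ be the effective dimension of \cite{K24}, where $W_\mu$ represents $\int(\mu f^2+|\nabla f|^2)$ on $\HH$. Then for all $j\ge2$,
\[
\frac{\hl_j}{\lambda_j}\ \longrightarrow\ t\,\varsigma(1/t)\ \le\ \Big(1+\lim_{n\to\infty}\frac{\mathcal N_n}{nd}\Big)^{-1}.
\]
The relative overestimate of each time scale is thus at least the effective dimension per observed partial derivative.

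\medskip\noindent\textbf{Mat\'ern 3/2 on the circle~~}
For $d=1$ and $m=2$ we have $\kappa=2$ and $c_\star=2$. With equilibrium samples, the ridgeless estimator learns the operator $f\mapsto2p^{-1}(p^2f')'$.

\medskip\noindent\textbf{Langevin dynamics at low temperature~~}
In Example~\ref{ex:langevin} with $\rho=p$, the overfitted limit is
\[
L[a_0]=c_\star p^{\kappa-1}\big(\Delta-\kappa T^{-1}\nabla V\cdot\nabla\big).
\]
This diffusion is almost frozen where $V$ is high. For every $j\ge2$ and every $t\in[0,\infty)$,
\begin{equation}\label{eq:lowT}
\limsup_{T\to0}\ T\log|\lambda_j[a_t]|\le-(\kappa-1)(\max V-\min V).
\end{equation}
For a Morse potential, the true generator has only as many exponentially small eigenvalues as $V$ has local minima \cite{HS}. The learned generator has arbitrarily many, because regions near the maximum of $V$ become metastable.

\section{Conclusion}

We showed that the spurious eigenpairs of the energy-based estimator belong to a homogenized diffusion. This gives the exact consistency threshold and singles out one sampling law for which overfitting is benign. The results are asymptotic and give no rates. They concern i.i.d.\ data, a periodic state space and kernels of finite smoothness. Gaussian kernels, and densities with tails on $\R^d$, are not covered.

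\newpage
\appendix
\begin{center}{\bf\large Supplementary Material}\end{center}

This appendix recalls the standard tools and proves all the results of the main text. Constants $c$ and $C$ do not depend on $n$. An event holds \emph{with high probability} if its probability tends to one. The symbol $\fint$ denotes an average.

\begin{table}[h]
\centering
\begin{tabular}{c|l}
\toprule
notation & meaning\\
\midrule
$\ell$, $\Tl$ & $\ell=n^{1/d}$ and $\Tl=\R^d/\ell\Z^d$\\
$X_n$ & the points $\ell x_i$, as a subset of $\Tl$ or a periodic subset of $\R^d$\\
$g^f$ & rescaled gradient, $g^f(y)=\nabla f(y/\ell)$\\
$|f|_m^2$ & $\sum_\omega|\omega|^{2m}|\tilde f(\omega)|^2$, where $\tilde f(\omega)$ are the Fourier coefficients\\
$e_R[g]$ & the integral defining $e[g]$, restricted to $|h|\le R$\\
$\mm_g$ & the measure $e[g]\,dy+\sum_{y\in X}|g(y)|^2\delta_y$, for a point set $X$\\
$\cM_g(z)$ & $\int_{\R^d}(1+|y-z|)^{-d-1}\,\mm_g(dy)$\\
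$J_n(f)$ & $n^{-\kappa}|f|_m^2+n^{-1}\sum_i|\nabla f(x_i)|^2$\\
$B_z$ & the ball $B(z,R_0)$, for a fixed $R_0\ge M+d+6$\\
\bottomrule
\end{tabular}
\caption{Notation used in the proofs.}\label{tab}
\end{table}

\section{Background}\label{app:background}

Fix $1<\alpha<2<\bar\alpha$ so close to $2$ that $W^{1,\alpha}$ embeds compactly in $L^{\bar\alpha}$, on cubes and on $\X$. By Parseval's identity, with $X=X_n$,
\begin{equation}\label{eq:parseval}
\fint_{\Tl}e[g^f]=n^{-\kappa}|f|_m^2\qquad\text{and}\qquad\fint_{\Tl}\cM_{g^f}=C\,J_n(f).
\end{equation}
We use three groups of standard facts.

\begin{enumerate}[leftmargin=7ex]
\item[\textbf{(F1)}] \emph{Sobolev spaces on a ball $B$} \cite{Tr,Di}. A function $v\in L^2(B)$ belongs to $H^q(B)$ if and only if
\[
\|v\|_{L^2(B)}^2+\iint_{y,\,y+Mh\in B}|\Delta^M_hv(y)|^2\,|h|^{-d-2q}\,dh\,dy
\]
is finite, and this quantity is equivalent to $\|v\|^2_{H^q(B)}$. Since $q>d/2$, $H^q(B)$ embeds in a H\"older space $C^\epsilon(\bar B)$. Also, $\|\psi v\|_{H^q}\le C\|\psi\|_{C^M}\|v\|_{H^q}$ and $\|v\|_{H^q}\le C(\|v\|_{L^2}+\|\nabla v\|_{H^q})$.

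\item[\textbf{(F2)}] \emph{Ergodic theorem} \cite[Chapter~7]{JKO}. Let $Y$ be a stationary field built from a Poisson process, with $\EE|Y(0)|^b<\infty$ for some $b\in[1,\infty)$. Then almost surely $Y(\ell\,\cdot)\to\EE Y(0)$ weakly in $L^b_{\rm loc}$ as $\ell\to\infty$.

\item[\textbf{(F3)}] \emph{Campbell and Mecke formulas} \cite{LP}. For intensity one, $\sum_{x\in\Pi}v(x)$ has mean $\int v$ and covariance $\int vv^\top$. For $\Psi\ge0$, $\EE\sum_{y\in\Pi}\Psi(y,\Pi)=\int\EE\Psi(y,\Pi\cup\{y\})\,dy$.
\end{enumerate}

We identify a cube $U\subset\X$ of side less than $1/2$ with a cube in $\R^d$.

\begin{lemma}\label{lem:coupling}
Let $0<\varrho_-<\inf_U\rho$ and $\varrho_+>\sup_U\rho$. On an extension of the probability space there are Poisson processes $\Pi^\pm$ on $\R^d$, depending on $n$, with intensities $\varrho_\pm$, such that $\Pi^-\cap\ell U\subset X_n\cap\ell U\subset\Pi^+$ with high probability.
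\end{lemma}

\begin{proof}
Extend the sample to an infinite i.i.d.\ sequence. Let $N^\pm$ be independent Poisson variables with means $(1\pm\delta)n$, for a small $\delta>0$. The first $N^\pm$ points, rescaled by $\ell$, form a Poisson process on $\ell U$ of intensity $(1\pm\delta)\rho(\cdot/\ell)$. Thin the smaller process to intensity $\varrho_-$, and add independent points to the larger one to reach $\varrho_+$. Extend both independently outside $\ell U$. The inclusions hold when $N^-\le n\le N^+$.
\end{proof}

\section{Sampling estimates}\label{app:sampling}

\subsection{A sampling inequality with a random weight}

\begin{lemma}\label{lem:sampling}
Let $X$ be either $X_n$ or a Poisson process of fixed intensity. For any fixed $R_0$ there is a random field $K(z)\ge1+\#(X\cap B_z)$ such that, for every continuous $g$,
\begin{equation}\label{eq:sampling}
\|g\|^2_{H^q(B_z)}\le K(z)\,\cM_g(z).
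\end{equation}
All moments of $K(z)$ are bounded uniformly in $z$ and $n$. The supremum of $K$ over a ball of radius $O(\ell)$ is $O_\PP(\log^Cn)$.
\end{lemma}

\begin{proof}
Call $B(z,R)$ \emph{good} if every ball of radius $h_0R$ inside it meets $X$. In a good unit ball $B$, every point is within $2h_0$ of $X\cap B$. So (F1) gives
\[
\sup_B|g|\le\max_{X\cap B}|g|+Ch_0^\epsilon\Big(\sup_B|g|+\Big(\int_Be[g]\Big)^{1/2}\Big).
\]
Fix $h_0$ with $Ch_0^\epsilon\le1/2$ and absorb the supremum. By scaling, every good ball with $R\ge1$ satisfies
\[
\sup_{B(z,R)}|g|^2\le CR^{2q-d}\,\mm_g(B(z,R))\le CR^{2q+1}\cM_g(z).
\]
Let $R(z)$ be the least integer $R\ge R_0$ for which $B(z,R)$ is good. By (F1), \eqref{eq:sampling} holds with $K(z)=CR(z)^{2q+1}+1+\#(X\cap B_z)$.

A given ball of radius $s$ misses $X$ with probability at most $e^{-cs^d}$. For $X_n$ this follows from (EL) when $s\le\ell\sqrt d$, and larger balls always meet $X_n$. If $B(z,R)$ is not good, one of a bounded number of prescribed balls of radius $h_0R/2$ misses $X$. Hence $\PP(R(z)>R)\le Ce^{-cR^d}$. The counts $\#(X\cap B_z)$ have uniformly bounded exponential moments. This proves the moment bounds.

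Finally, consider a region of diameter $O(\ell)$. By a union bound over a unit grid, with high probability it contains no empty ball of radius $C(\log n)^{1/d}$, and no ball of radius $R_0$ with more than $C\log n$ points. This bounds the supremum.
\end{proof}

H\"older's inequality with exponents $2/\alpha$ and $2/(2-\alpha)$ gives two consequences. For an admissible $g$, stationarity yields $\EE\cM_g(0)=C\tn g^2$. Hence, for every ball $B$,
\begin{equation}\label{eq:statbound}
\EE\|g\|^\alpha_{H^q(B)}\le C_B\tn g^\alpha .
\end{equation}
For the sample, \eqref{eq:parseval} yields, simultaneously for all $f\in\HH$,
\begin{equation}\label{eq:samplebound}
\|\nabla f\|_{L^\alpha}^\alpha+\fint_{\Tl}\|g^f\|^\alpha_{H^q(B_z)}dz\le Y_n\,J_n(f)^{\alpha/2},
\end{equation}
where $Y_n=C(\fint_{\Tl}K^{\alpha/(2-\alpha)})^{1-\alpha/2}$ has bounded expectation.

\subsection{A partition of unity that is flat on the sample}

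\begin{lemma}\label{lem:flat}
For $X$ as in Lemma~\ref{lem:sampling}, there are smooth functions $\chi_z\ge0$, $z\in\R^d$, vanishing outside $B(z,2)$, such that
\[
\int\chi_z\,dz=1,\qquad \nabla\chi_z=0\ \text{on }X,\qquad\|\chi_z\|_{C^j}\le C_jK(z)^j\quad(j\ge0).
\]
The construction commutes with translations of $X$.
\end{lemma}

\begin{proof}
Let $N_z=1+\#(X\cap B(z,2))$, and split $[1,2]$ into $N_z$ equal intervals. At least one of them contains no distance $|y-z|$, $y\in X$, in its interior. Let $s_z$ be the left endpoint of the first such interval. Fix a smooth $\psi:\R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. The function $\psi_z(y)=\psi(N_z(|y-z|-s_z))$ has zero gradient on $X$, and $\int\psi_z(y)\,dz\ge|B(0,1)|$. Put $\chi_z=\psi_z/\int\psi_{z'}dz'$. On $B(z,2)$ only the $z'$ with $|z'-z|\le4$ contribute, and these satisfy $N_{z'}\le K(z)$. The derivative bounds follow.
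\end{proof}

\subsection{The empirical norm}

Unlike the empirical energy, the empirical norm remains accurate in all regimes.

\begin{lemma}\label{lem:mass}
There are $\eta_n=o_\PP(1)$ such that $\big|\|f\|_n^2-\|f\|_\pi^2\big|\le\eta_n\big(J_n(f)+\|f\|_\pi^2\big)$ for all $f\in\HH$.
\end{lemma}

\begin{proof}
By homogeneity, assume $J_n(f)+\|f\|_\pi^2\le1$. All bounds below are uniform in such $f$. Fix $\delta>0$. By the compact embedding, a Fej\'er mean $S$ of large enough order satisfies $\|f-Sf\|_{L^{\bar\alpha}}\le\delta\|\nabla f\|_{L^\alpha}$ for all $f$. Let $v=f-Sf$. For $|x-x_i|<1/\ell$ we have $|v(x_i)|\le|v(x)|+\ell^{-1}\sup_{B(x,1/\ell)}|\nabla v|$. Square, average over $x$, and sum over $i$ to get
\[
\|v\|_n^2\le C\int_\X K(\ell x)\Big(v(x)^2+\ell^{-2}\sup_{B(x,1/\ell)}|\nabla v|^2\Big)dx .
\]
By H\"older's inequality and \eqref{eq:samplebound}, the first term is $\delta^2O_\PP(1)$, where the $O_\PP(1)$ does not depend on $\delta$. The same holds for $\|v\|_\pi^2$. For the second term, use \eqref{eq:sampling}, \eqref{eq:parseval} and $\|\nabla Sf\|_\infty\le C_\delta$. They bound it by $C_\delta\ell^{-2}\sup K^2=o_\PP(1)$.

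The range of $S$ is finite dimensional, so the law of large numbers gives $\|Sf\|_n-\|Sf\|_\pi=o_\PP(1)$. Therefore $|\|f\|_n-\|f\|_\pi|\le\delta\,O_\PP(1)+o_\PP(1)$, and $\delta$ is arbitrary.
\end{proof}

\section{Effective energy: proof of Proposition~\ref{prop:cell}}\label{app:cell}

\textbf{Existence~~}
By \eqref{eq:statbound}, a Cauchy sequence for $\tn\cdot$ has a subsequence that converges almost surely and locally uniformly. The limit is a stationary gradient field, and Fatou's lemma gives convergence in $\tn\cdot$. So the admissible fields form a Hilbert space. On it, $g\mapsto\EE g(0)$ is continuous by \eqref{eq:statbound}, and the fields that vanish on $\Pi$ form a closed subspace.

This subspace contains a field of any mean $\xi$, namely $g=\nabla\int(\xi\cdot z)\chi_z\,dz$. Indeed, $g-\xi$ is the gradient of the bounded stationary function $y\mapsto\int\xi\cdot(z-y)\chi_z(y)\,dz$, so it has mean zero. By Lemma~\ref{lem:flat}, $g$ vanishes on $\Pi$ and its local $C^M$ norms have all moments, so $\tn g<\infty$.

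The objective in \eqref{eq:cell} is equivalent to $\tn g^2$, on the whole space if $A$ is finite and on the subspace if $A=\infty$. Thus \eqref{eq:cell} asks for the element of least norm in a nonempty closed affine subspace. This element exists, is unique, and is linear in $\xi$. Positive definiteness follows from $|\xi|\le C\tn g$.

\medskip\noindent\textbf{(i)~~}
Replace $\Pi$ and $g$ by $\varrho^{-1/d}\Pi$ and $g(\varrho^{1/d}\cdot)$. This multiplies the two terms of \eqref{eq:cell} by $\varrho^\kappa$ and $\varrho$, which gives the scaling relation. For $A=\beta I$ or $A=\infty$ the problem is invariant under orthogonal maps, so $\Sigma(A)$ is scalar.

\medskip\noindent\textbf{(ii)~~}
The monotonicity statements and the bound by $\Sigma(\infty)$ are read from \eqref{eq:cell}. They show that $b^{-1}A\preceq A'\preceq bA$ implies $b^{-1}\Sigma(A)\preceq\Sigma(A')\preceq b\Sigma(A)$ for $b\ge1$. This gives continuity.

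\medskip\noindent\textbf{(iii)~~}
For $\varphi\in C_c^\infty(\R^d)$, test with $g(y)=\xi-\sum_{x\in\Pi}\nabla\varphi(y-x)$. By (F3), this field has mean $\xi$, and its objective is
\[
|\xi-\nabla\varphi(0)|_A^2+\frac1{(2\pi)^d}\int\big(|\omega|^{2m}+|\omega|_A^2\big)|\tilde\varphi(\omega)|^2d\omega ,
\]
where $\tilde\varphi$ is the Fourier transform. For the norm given by the second term, the functionals $\varphi\mapsto\partial_j\varphi(0)$ are continuous and have Gram matrix $\Gamma(A)\succ0$. This matrix is finite because $2q>d$. The infimum over $\varphi$ is therefore
\[
\min_{v\in\R^d}\big(|\xi-v|_A^2+v^\top\Gamma(A)^{-1}v\big)=\xi^\top(A^{-1}+\Gamma(A))^{-1}\xi .
\]

\noindent\textbf{(iv)~~}
Let $g_t$ be the minimizer for $\Sigma(A/t)$. As $t\to0$, its objective is at most $c_\star|\xi|^2$. So $g_t$ is bounded in $\tn\cdot$, and $\EE\sum_{\Pi\cap\square_0}|g_t|^2=O(t)$. Any weak limit vanishes on $\Pi$ and has mean $\xi$. Weak lower semicontinuity gives $\liminf\xi^\top\Sigma(A/t)\xi\ge c_\star|\xi|^2$.

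As $t\to\infty$, (iii) gives $t\,\EE\int_{\square_0}e[g_t]+\EE\sum_{\Pi\cap\square_0}|g_t|_A^2\le|\xi|_A^2$. So $g_t$ is again bounded, and any weak limit $g$ has $e[g]=0$. Then $\Delta_h^Mg=0$ for all $h$, so $g$ is a polynomial. By (F2), the averages of $|g|$ over large balls are bounded and those of $g$ tend to $\xi$. Hence $g=\xi$, and lower semicontinuity gives $\liminf t\,\xi^\top\Sigma(A/t)\xi\ge|\xi|_A^2$. The reverse inequalities follow from (ii) and (iii). \hfill$\Box$

\section{Convergence of the energies}\label{app:energy}

Let $\gamma_n\to0$ and $t_n\to t\in[0,\infty]$. We normalize as follows:
\[
(\cE_n,\bar a)=\begin{cases}(Q_n,\ pD),&t=\infty,\\ (Q_n/t_n,\ a_t/t),&0<t<\infty,\\ (Q_n/t_n,\ a_0),&t=0,\end{cases}
\qquad\qquad \cE(f)=\int_\X|\nabla f|^2_{\bar a}\,dx .
\]
In all cases $\cE_n\ge cJ_n$ for large $n$.

For $t<\infty$, put $A_n=wD/t_n$ and $A=wD/t$, with $A=\infty$ if $t=0$. Proposition~\ref{prop:cell}(i) gives $\bar a(x)=\cell(\rho(x),A(x))$. Define
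\[
\cI_n(f;U)=\ell^{-d}\Big[\int_{\ell U}e[g^f]+\sum_{y\in X_n\cap\ell U}|g^f(y)|^2_{A_n(y/\ell)}\Big],\qquad\cI_n(f)=\cI_n(f;\X).
\]
By (SK), $|\|f\|_\HH^2-|f|_m^2|\le\delta|f|_m^2+C_\delta\|f\|_\pi^2$ for every $\delta>0$. With \eqref{eq:parseval}, this gives, uniformly in $f$,
\begin{equation}\label{eq:EI}
|\cE_n(f)-\cI_n(f)|\le o(1)\big(\cI_n(f)+\|f\|_\pi^2\big).
\end{equation}

\subsection{Upper bound}

\begin{proposition}\label{prop:upper}
For $f\in C^\infty(\X)$ and $\delta>0$ there are random $f_n\in\HH$, on an extension of the probability space, such that $\|f_n-f\|_\pi=o_\PP(1)$ and $\cE_n(f_n)\le(1+\delta)\cE(f)+o_\PP(1)$.
\end{proposition}

\begin{proof}
If $t=\infty$, take $f_n=f$ and use the law of large numbers and $\gamma_n\to0$. Let $t<\infty$. By \eqref{eq:EI} it suffices to bound $\cI_n(f_n)$. Constants may now depend on $f$ and $\delta$.

\smallskip\emph{Step 1: local minimizers.}
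By continuity of $\cell$, we can cover $\X$ by finitely many small open cubes $U$, and choose $\varrho_U$ and $A_U$ such that on $\bar U$,
\[
\varrho_U>\rho,\qquad A_U\succ A,\qquad \cell(\varrho_U,A_U)\preceq(1+\delta)\bar a .
\]
If $t=0$, the middle condition is replaced by $A_U=\infty$. Let $(\zeta_U)$ be a smooth partition of unity subordinate to this cover, and let $b_U=\zeta_U\nabla f$. Lemma~\ref{lem:coupling} provides Poisson processes $\Pi_U$ of intensity $\varrho_U$. We work on the event, of high probability, that $X_n\cap\ell U\subset\Pi_U$ for all $U$.

Let $\Phi_U$ be the matrix field such that $\Phi_U\xi$ minimizes \eqref{eq:cell} for $\Pi_U$ and $A_U$. Write $\Phi_U\xi=\xi+\nabla(\xi\cdot\phi_U)$, where $\phi_U$ has average zero on $\ell U$. We regard $\Phi_U$ and $\phi_U$ as functions on $\ell U\subset\Tl$. They satisfy
\begin{equation}\label{eq:corr}
\|\ell^{-1}\phi_U(\ell\,\cdot)\|_{L^{\bar\alpha}(U)}=o_\PP(1),\qquad
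\ell^{-d}\int_{\ell U}\|\Phi_U\|^2_{H^q(B_z)}dz=O_\PP(\log^Cn).
\end{equation}
Indeed, for a fixed Poisson process, \eqref{eq:statbound} and (F2) show that the gradient of $\ell^{-1}\phi_U(\ell\,\cdot)$ tends weakly to zero in $L^\alpha(U)$. The compact embedding gives the first bound, since the law of $\Pi_U$ does not depend on $n$. The second follows from Lemma~\ref{lem:sampling} applied to $\Pi_U$, and Markov's inequality.

\smallskip\emph{Step 2: gluing.}
From now on, $K$ and $\chi_z$ are built from $X_n$. Let $F(y)=\ell f(y/\ell)$. For $z\in\Tl$ and $|y-z|=o(\ell)$, put
\[
u_z(y)=F(z)+\nabla F(z)\cdot(y-z)+\sum_Ub_U(z/\ell)\cdot\phi_U(y),
\quad\text{so that}\quad\nabla u_z=\sum_U\Phi_U\,b_U(z/\ell).
\]
Define $u=\int_{\Tl}\chi_zu_z\,dz$ and $f_n=\ell^{-1}u(\ell\,\cdot)$. Then $f_n\in\HH$ and $g^{f_n}=\nabla u$. We compare $u$ and $\nabla u$ with
\[
u^0=F+\sum_Ub_U(\cdot/\ell)\cdot\phi_U\qquad\text{and}\qquad g^0=\sum_U\Phi_U\,b_U(\cdot/\ell).
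\]
On $B_z$, the Taylor remainder of $F$ and the differences $b_U(\cdot/\ell)-b_U(z/\ell)$ are $O(1/\ell)$ in $C^M$. By (F1),
\[
\|u_z-u^0\|_{H^q(B_z)}+\|\nabla u_z-g^0\|_{H^q(B_z)}\le C\ell^{-1}S(z),
\]
where $S(z)=1+\sum_{U:\,B_z\subset\ell U}(\|\phi_U\|_{L^2(B_z)}+\|\Phi_U\|_{H^q(B_z)})$. Moreover, \eqref{eq:corr} gives
\begin{equation}\label{eq:KS}
\ell^{-2}\fint_{\Tl}K^{2M+2}S^2=o_\PP(1).
\end{equation}
Here we use H\"older's inequality and the moments of $K$ for the terms in $\phi_U$, and the bound on $\sup K$ for the others.

Since $\int\chi_zdz=1$ and $\int\nabla\chi_zdz=0$, we have
\[
u-u^0=\int\chi_z(u_z-u^0)\,dz,\qquad
\nabla u-g^0=\int v_z\,dz,\quad v_z=\chi_z(\nabla u_z-g^0)+(u_z-u^0)\nabla\chi_z .
\]
The first identity, \eqref{eq:KS} and \eqref{eq:corr} give $\|f_n-f\|_\pi=o_\PP(1)$. The function $v_z$ vanishes outside $B(z,2)$, and $\|v_z\|_{H^q(B_z)}\le C\ell^{-1}K(z)^{M+1}S(z)$. For given $y$ and $h$, the set of $z$ with $\Delta_h^Mv_z(y)\neq0$ has bounded measure. So the Cauchy--Schwarz inequality and \eqref{eq:KS} give
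\begin{equation}\label{eq:glue}
\fint_{\Tl}e[\nabla u-g^0]\le C\fint_{\Tl}\|v_z\|_{H^q(B_z)}^2dz=o_\PP(1).
\end{equation}

\emph{Step 3: freezing the coefficients.}
Take $R=\ell^{1/(d+2)}$. By \eqref{eq:corr}, the long-range part of the energy is negligible:
\begin{equation}\label{eq:far}
\fint_{\Tl}\big(e[g^0]-e_R[g^0]\big)\le CR^{-2q}\fint_{\Tl}|g^0|^2=o_\PP(1).
\end{equation}
Splitting the integral at $|h|=1$ shows that $\int_{\square_z}e_R[v]\le C\|v\|^2_{H^q(B_z)}+C\int_{B(z,MR+d)}|v|^2$ for any $v$. Apply this to $v=g^0-\nabla u_z=\sum_U\Phi_U(b_U(\cdot/\ell)-b_U(z/\ell))$, and use \eqref{eq:corr}:
\begin{equation}\label{eq:near}
\fint_{\Tl}\int_{\square_z}e_R[g^0-\nabla u_z]\,dy\,dz\le R^{d+2}\ell^{-2}\,O_\PP(\log^Cn)=o_\PP(1).
\end{equation}

At a point $y\in X_n$, flatness of the partition gives $\nabla u(y)=\int\chi_{z'}(y)\nabla u_{z'}(y)\,dz'$. If $t=0$, this is exactly zero, because $\Phi_U$ vanishes on $\Pi_U\supset X_n\cap\ell U$. The sum in $\cI_n(f_n)$ then vanishes, however large $A_n$ is. If $t>0$, then $A_n$ is bounded, and for $y\in X_n\cap\square_z$,
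\[
|\nabla u(y)-\nabla u_z(y)|\le C\ell^{-1}\sum_{U:\,y\in\ell U}|\Phi_U(y)|,
\qquad\text{while}\qquad\ell^{-d}\sum_{y\in\Pi_U\cap\ell U}|\Phi_U(y)|^2=O_\PP(1).
\]
In both cases,
\begin{equation}\label{eq:points}
\fint_{\Tl}\sum_{y\in X_n\cap\square_z}|\nabla u(y)-\nabla u_z(y)|^2_{A_n(y/\ell)}\,dz=o_\PP(1).
\end{equation}

\emph{Step 4: the main term.}
Define a stationary field $\Xi_U$ of symmetric matrices by
\[
\xi^\top\Xi_U(z)\xi=\int_{\square_z}e[\Phi_U\xi]+\sum_{y\in\Pi_U\cap\square_z}|\Phi_U(y)\xi|^2_{A_U},
\]
where the sum is omitted if $t=0$. Its mean is $\cell(\varrho_U,A_U)$. The field $\nabla u_z$ is a convex combination of the fields $\Phi_U\nabla f(z/\ell)$, with weights $\zeta_U(z/\ell)$. Also, $A_n\preceq A_U$ on $U$ for large $n$. Hence
\[
\fint_{\Tl}\Big[\int_{\square_z}e_R[\nabla u_z]+\sum_{y\in X_n\cap\square_z}|\nabla u_z(y)|^2_{A_n(y/\ell)}\Big]dz
\le\sum_U\int_U\zeta_U\,\nabla f^\top\,\Xi_U(\ell x)\,\nabla f\,dx .
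\]
By (F2), the right side is at most $(1+\delta)\cE(f)+o_\PP(1)$. By \eqref{eq:glue}--\eqref{eq:points} and the triangle inequality, the square root of the left side differs from $\cI_n(f_n)^{1/2}$ by $o_\PP(1)$.
\end{proof}

\subsection{Lower bound}

\begin{proposition}\label{prop:lower}
Let $f_n\in\HH$ be random, with $\cE_n(f_n)+\|f_n\|_\pi^2\le C$ almost surely. Then $\EE f_n$ is bounded in $W^{1,\alpha}$. If it converges weakly to $f$ along a subsequence, then $f\in H^1$, and $\liminf\EE\,\cE_n(f_n)\ge\cE(f)$ along that subsequence.
\end{proposition}

\begin{proof}
Boundedness follows from \eqref{eq:samplebound} and $\cE_n\ge cJ_n$. Assume first that $t<\infty$. Let $U$ be a small cube. Take $\varrho_U<\rho$ and $0\prec A_U\prec A$ on $\bar U$, with $A_U=\infty$ if $t=0$. We claim that
\begin{equation}\label{eq:claim}
\liminf\EE\,\cI_n(f_n;U)\ge|U|\;\xi_U^\top\cell(\varrho_U,A_U)\,\xi_U,\qquad\text{where}\quad\xi_U=\fint_U\nabla f .
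\end{equation}
To prove this, we pass to a subsequence that attains the lower limit.

\smallskip\emph{Step 1: averaging.}
Lemma~\ref{lem:coupling} gives a Poisson process $\Pi$ of intensity $\varrho_U$ such that $\Omega_n=\{\Pi\cap\ell U\subset X_n\}$ has high probability. Fix a smaller concentric cube $U'$. For a point configuration $\varpi$, define
\[
h_{n,\varpi}=\EE\big[\mathbf 1_{\Omega_n}g^{f_n}\,\big|\,\Pi=\varpi\big],\qquad
g_{n,\varpi}=\fint_{\ell U'}h_{n,\varpi+z}(z+\cdot)\,dz .
\]
These are gradient fields. They are all defined on the canonical space of the Poisson process of intensity $\varrho_U$, whose law $P$ is translation invariant.

Fix a ball $B$, and let $\|\cdot\|_*$ be the norm of $L^\alpha(P;H^q(B))$. Use Jensen's inequality and \eqref{eq:samplebound}, with $R_0$ so large that $B\subset B_0$. This gives
\begin{equation}\label{eq:hbound}
\fint_{\Tl}\|h_{n,\varpi+z}(z+\cdot)\|_*^\alpha\,dz\le C_B .
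\end{equation}
So $g_n$ is bounded in this reflexive space. Along a diagonal subsequence, it converges weakly, for every $B$, to a continuous gradient field $g$.

For $h\in\R^d$, the field $g_{n,\varpi+h}(h+\cdot)$ is the same average as $g_{n,\varpi}$, taken over $\ell U'+h$. The two domains differ by a fraction $O(1/\ell)$ of their volume. By \eqref{eq:hbound} and H\"older's inequality, the two fields differ by $O(\ell^{-(1-1/\alpha)})$ in $\|\cdot\|_*$. Hence $g$ is stationary. Moreover,
\[
\EE g(0)=\lim\fint_{U'}\EE[\mathbf 1_{\Omega_n}\nabla f_n]=\xi_{U'},
\]
because $\PP(\Omega_n)\to1$ and $\EE\|\nabla f_n\|_{L^\alpha}^\alpha$ is bounded.

\smallskip\emph{Step 2: the energy of the limit.}
Let $A'=A_U$ if $t>0$, and let $A'\succ0$ be arbitrary if $t=0$. Then $A'\preceq A_n$ on $U$ for large $n$. For fixed $R$, consider
\[
\Psi(v)=\EE\Big[\int_{\square_0}e_R[v]+\sum_{y\in\Pi\cap\square_0}|v(y)|^2_{A'}\Big].
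\]
For $B$ large, this functional is convex on $L^\alpha(P;H^q(B))$, and it is lower semicontinuous by Fatou's lemma. So it is weakly lower semicontinuous.

Apply Jensen's inequality to the average over $z$, then use translation invariance, and then apply Jensen's inequality to the conditional expectation. We obtain
\[
\Psi(g_n)\le\fint_{\ell U'}\EE\,\mathbf 1_{\Omega_n}\Big[\int_{\square_z}e_R[g^{f_n}]+\sum_{y\in\Pi\cap\square_z}|g^{f_n}(y)|_{A'}^2\Big]dz\le\frac{\EE\,\cI_n(f_n;U)}{|U'|}.
\]
The last step uses that $\square_z\subset\ell U$ for large $n$, and that $\Pi\cap\ell U\subset X_n$ on $\Omega_n$.

Let $n\to\infty$ and then $R\to\infty$. We find that $g$ is admissible, and that its objective with matrix $A'$ is at most $|U'|^{-1}\liminf\EE\,\cI_n(f_n;U)$. If $t=0$, this finite bound holds for all $A'$, so $g$ vanishes on $\Pi$. In both cases $g$ competes in the problem that defines $\xi_{U'}^\top\cell(\varrho_U,A_U)\xi_{U'}$. Letting $U'$ increase to $U$ proves \eqref{eq:claim}.

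\smallskip\emph{Step 3: summation.}
Fix $\delta>0$ and partition $\X$ into equal dyadic cubes. When they are small enough, we can choose the parameters so that $\cell(\varrho_U,A_U)\succeq(1-\delta)\bar a$ on each $U$. Sum \eqref{eq:claim} over the cubes and use \eqref{eq:EI}. As the partition is refined, the dyadic averages of $\nabla f$ converge almost everywhere. Fatou's lemma gives $\liminf\EE\,\cE_n(f_n)\ge(1-\delta)\cE(f)$. This proves the result for $t<\infty$.

If $t=\infty$, fix $t'\in(0,\infty)$. For large $n$, $Q_n$ dominates the form \eqref{eq:forms} with ridge parameter $t'/(\mu n^\kappa)$. The finite case gives $\liminf\EE\,Q_n(f_n)\ge\int|\nabla f|^2_{a_{t'}}$. Now let $t'\to\infty$ and use monotone convergence.
\end{proof}

\section{Spectral limits}\label{app:spectral}

\subsection{Proof of Theorem~\ref{thm:main}}

\textbf{Convergence of resolvents~~}
The form $\cB_n=\cE_n+\|\cdot\|_\pi^2$ defines an equivalent inner product on $\HH$. For $\psi\in\mathcal L_\pi^2$, define $T_n\psi\in\HH$ by $\cB_n(T_n\psi,v)=\langle\psi,v\rangle_\pi$ for all $v\in\HH$. Then $T_n$ is self-adjoint on $\mathcal L^2_\pi$, and
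\[
V_n:=\langle\psi,T_n\psi\rangle_\pi=\max_{f\in\HH}\big[2\langle\psi,f\rangle_\pi-\cB_n(f)\big]=\cB_n(T_n\psi)\le\|\psi\|_\pi^2 .
\]
Let $T_\infty=(1-L[\bar a])^{-1}$. The number $V_\infty=\langle\psi,T_\infty\psi\rangle_\pi$ is the maximum of $2\langle\psi,f\rangle_\pi-\cE(f)-\|f\|_\pi^2$ over $H^1$.

Smooth functions are dense in $H^1$, so Proposition~\ref{prop:upper} gives $(V_\infty-V_n)_+=o_\PP(1)$. On the other hand, with $f_n=T_n\psi$,
\[
\EE V_n\le2\langle\psi,\EE f_n\rangle_\pi-\EE\,\cE_n(f_n)-\|\EE f_n\|_\pi^2 .
\]
Proposition~\ref{prop:lower} and the compact embedding give $\limsup\EE V_n\le V_\infty$. Since $V_n$ is bounded,
\[
\EE|V_n-V_\infty|=\EE(V_n-V_\infty)+2\,\EE(V_\infty-V_n)_+\to0 .
\]
By polarization, every matrix element of $T_n$ converges in probability to that of $T_\infty$.

By \eqref{eq:samplebound}, $T_n$ maps the unit ball of $\mathcal L^2_\pi$ into a ball of $W^{1,\alpha}$ of radius $O_\PP(1)$. Let $P_N$ be the projector onto the first $N$ eigenfunctions of $T_\infty$. By compactness, $\|T_n-P_NT_nP_N\|\le2\|(I-P_N)T_n\|\le\delta_NO_\PP(1)$, where $\delta_N\to0$ and the $O_\PP(1)$ does not depend on $N$. Therefore
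\begin{equation}\label{eq:norm}
\|T_n-T_\infty\|=o_\PP(1).
\end{equation}

\noindent\textbf{Eigenvalues~~}
Let $z_j$ be the eigenvalues of $\cE_n$ relative to $\|\cdot\|_n^2$. Thus $z_j=-\hl_j$ if $t=\infty$, and $z_j=-\hl_j/t_n$ otherwise. By Lemma~\ref{lem:mass} and $\cE_n\ge cJ_n$, there are $\eta_n=o_\PP(1)$ such that
\begin{equation}\label{eq:bilinear}
|\langle f,v\rangle_n-\langle f,v\rangle_\pi|\le\eta_n\,\cB_n(f)^{1/2}\cB_n(v)^{1/2}\qquad(f,v\in\HH).
\end{equation}
So, when $\eta_n<1$, the quotients $\|f\|_n^2/(\cE_n(f)+\|f\|_n^2)$ and $\|f\|_\pi^2/\cB_n(f)$ differ by at most $\eta_n/(1-\eta_n)$. Their $j$-th max--min values are $(1+z_j)^{-1}$ and the $j$-th eigenvalue of $T_n$. By \eqref{eq:norm}, $z_j\to-\lambda_j[\bar a]$ in probability.

\medskip\noindent\textbf{Eigenfunctions~~}
From $\cE_n(\hf_j)=z_j\|\hf_j\|_n^2\le z_j(1+\eta_n\cB_n(\hf_j))$ we get $\cB_n(\hf_j)=O_\PP(1)$. By \eqref{eq:pencil},
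\[
\cB_n\big(\hf_j-(1+z_j)T_n\hf_j,\ v\big)=z_j\big(\langle\hf_j,v\rangle_n-\langle\hf_j,v\rangle_\pi\big)\qquad(v\in\HH).
\]
Then \eqref{eq:bilinear} and \eqref{eq:norm} give $\|\hf_j-(1-\lambda_j[\bar a])T_\infty\hf_j\|_\pi=o_\PP(1)$. The nonzero eigenvalues of $T_\infty$ are isolated, so $\hf_j$ approaches the corresponding eigenspace. For later use, \eqref{eq:bilinear} also gives
\begin{equation}\label{eq:ortho}
\|\hf_j\|_n\to1\quad\text{and}\quad\langle\hf_i,\hf_j\rangle_\pi\to0\quad(i\ne j)\qquad\text{in probability.}
\end{equation}

Finally, $a_t\prec pD$ everywhere, and both fields are continuous on a compact set. So $a_t\preceq\theta pD$ for some $\theta<1$, and the min--max principle gives the last claim in (ii). \hfill$\Box$

\subsection{Proof of Corollary~\ref{cor:iff}}

Sufficiency is Theorem~\ref{thm:main}(i). If $\gamma_n\ge\gamma_0>0$ along a subsequence, then $\|f\|_n^2\le C\|f\|_\HH^2$ gives $-\hl_1\ge\mu\gamma_0/C$, whereas $\lambda_1=0$. If $\gamma_n\to0$ but $t_n\not\to\infty$, pass to a subsequence with $t_n\to t<\infty$. By Theorem~\ref{thm:main}, $\hl_2$ tends to $\lambda_2[a_t]$ if $t>0$, and to $0$ if $t=0$. Neither equals $\lambda_2$. \hfill$\Box$

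\subsection{Proof of Theorem~\ref{thm:benign}}

\textbf{(i)~~}
It suffices to treat subsequences with $t_n\to t\in[0,\infty]$. We have $pD=Z^\kappa\rho^\kappa I$, and we use Proposition~\ref{prop:cell}. If $t=\infty$, then $\vartheta_n\to1$. If $0<t<\infty$, put $\beta=Z^\kappa/t$. Then $a_t=(\varsigma(\beta)/\beta)\,pD$ and $\vartheta_n\to\varsigma(\beta)/\beta$. If $t=0$, then $a_0=c_\star Z^{-\kappa}pD$ and $\vartheta_n/t_n\to c_\star Z^{-\kappa}$. In each case, Theorem~\ref{thm:main} gives the claim.

\medskip\noindent\textbf{(ii)~~}
Comparing the two limits for $\hl_2$ shows that $\vartheta_n/t_n\to b\in(0,\infty)$. Hence $\lambda_j[a_0]=b\lambda_j$ for all $j$. Consider an eigenvalue of $L$ of multiplicity $N$. By \eqref{eq:ortho}, the $N$ corresponding functions $\hf_j$ are asymptotically orthonormal. They approach an $N$-dimensional eigenspace of $L$ and also an $N$-dimensional eigenspace of $L[a_0]$, so these two spaces coincide. Thus $L[a_0]=bL$. Testing the two forms on $\psi(x)e^{i\omega\cdot x}$, with $\psi$ smooth and $|\omega|\to\infty$, gives $c_\star\rho^\kappa I=b\,pD$. This is the form in (i). \hfill$\Box$

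\subsection{Proof of Proposition~\ref{prop:rrr}}

Let $\widehat\sigma_i^2$ be the eigenvalues of the self-adjoint operator $\hC\hG$. Let $O:\R^r\to\HH$ be an isometry with $OO^*=\widehat P_r$ and $\hC\hG O=O\Lambda$, where $\Lambda=\mathrm{diag}(\widehat\sigma_1^2,\dots,\widehat\sigma_r^2)$. For $H=\hG O$ we have
\[
H^*\hW H=\Lambda\qquad\text{and}\qquad H^*\hC H=\Lambda\,O^*\hG O .
\]
The nonzero eigenvalues of $\hG^r$ are those of $O^*\hG O=(H^*\hW H)^{-1}H^*\hC H$. So the numbers $-\hl_j^r$ are the min--max values of $Q_n/\|\cdot\|_n^2$ on the range $\mathcal U$ of $\hG^r$. In particular, $-\hl_j^r\ge-\hl_j$.

Write $\|f\|_W^2=\mu\|f\|_n^2+Q_n(f)$. Since $\|\hG v\|_W^2=\langle v,\hC\hG v\rangle_\HH=\langle v,\hG v\rangle_n$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:G}
\|\hG v\|_W^2\le\mu^{-1}\|v\|_n^2,\qquad\text{and hence}\qquad\widehat\sigma_{r+1}^2\le\frac{\tr\hC}{\mu r}\le\frac Cr .
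\end{equation}

\noindent\textbf{(i)~~}
We may assume that $t_n\to t\in[0,\infty]$. For $i\le j$ and $v\in\HH$, \eqref{eq:G} gives
\[
\|\hf_i-(\mu-\hl_i)\hG^rv\|_W\le(\mu-\hl_i)\big(\mu^{-1/2}\|\hf_i-v\|_n+\widehat\sigma_{r+1}\|v\|_\HH\big).
\]
Fix a finite set of smooth functions that is a $\delta$-net, in $\mathcal L^2_\pi$, for the unit sphere of the limiting eigenspace. Let $v$ be its element nearest to $\hf_i$. Since $J_n(\hf_i-v)=O_\PP(1)$, Theorem~\ref{thm:main} and Lemma~\ref{lem:mass} give $\|\hf_i-v\|_n\le\delta+o_\PP(1)$. So the $\|\cdot\|_W$-distance from $\hf_i$ to $\mathcal U$ is $o_\PP(1)$. The $\hf_i$ are orthogonal for $\langle\cdot,\cdot\rangle_n$, and $\|\hf_i\|_n\to1$. Using their $j$ approximants in the min--max formula gives $-\hl_j^r\le-\hl_j+o_\PP(1)$.

\medskip\noindent\textbf{(ii)~~}
Consider
\[
\mathcal D_n(v)=\min_{u\in\HH}\big[Q_n(u)+\mu\|u-v\|_n^2\big]=\mu\|v\|_n^2-\mu^2\langle v,\hC\hG v\rangle_\HH ,
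\]
where the minimum is attained at $u=\mu\hG v$. For smooth $v$, take for $u$ the function $f_n$ of Proposition~\ref{prop:upper}. Then $Q_n(u)=O_\PP(t_n)$, and $\|u-v\|_n=o_\PP(1)$ by Lemma~\ref{lem:mass}. So $\mathcal D_n(v)=o_\PP(1)$. This holds uniformly on the unit ball of $\HH$, because that ball is precompact in $C(\X)$ and the seminorm $\mathcal D_n^{1/2}$ is bounded by $C\|\cdot\|_\infty$.

It follows that $\|\mu\hC\hG-\hC\|=o_\PP(1)$. By the law of large numbers, $\hC$ converges in norm to the population covariance, which is injective. So $\widehat\sigma_r^2$ tends to a positive constant.

Every element of $\mathcal U$ is a multiple of some $u=\mu\hG v$, where $v$ is a unit vector in the range of $\widehat P_r$. By \eqref{eq:G}, $\|v\|_n^2\ge\mu\widehat\sigma_r^2$. Also, $Q_n(u)$ and $\|u-v\|_n$ are $o_\PP(1)$, uniformly in $v$. Therefore $\max_{\mathcal U}Q_n/\|\cdot\|_n^2=o_\PP(1)$. \hfill$\Box$

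\section{Examples}\label{app:examples}

\textbf{Brownian motion~~}
Here $a_t=t\varsigma(1/t)I$. Let $c_1=d^{-1}(2\pi)^{-d}\int(1+|\omega|^{2q})^{-1}d\omega$. Then $\Gamma(\beta I)=c_1\beta^{1/\kappa-1}I$, so Proposition~\ref{prop:cell}(iii) gives $t\varsigma(1/t)\le(1+c_1t^{-1/\kappa})^{-1}$. The eigenvalues of $W_\mu$ are $(\mu+|\omega|^2)\tilde k(\omega)\sim|\omega|^{-2q}$. A Riemann sum gives $\mathcal N_n\sim dc_1(\mu\gamma_n)^{-1/\kappa}$, that is, $\mathcal N_n/(nd)\to c_1t^{-1/\kappa}$.

\medskip\noindent\textbf{Mat\'ern 3/2 on the circle~~}
To compute $c_\star$ we may take $p=\rho=D=1$ and $\|f\|_\HH^2=(\int f)^2+\int(f'')^2$. By Remark~\ref{rem:ridgeless}, the second eigenvalue of the ridgeless form tends to $4\pi^2c_\star$. We now compute this limit directly. The term $n^{-2}(\int f)^2$ is negligible by Lemma~\ref{lem:mass}.

On a gap of length $h_i$ between consecutive points, the least value of $\int(f'')^2$ with zero end slopes and increment $\delta_i$ is $12\delta_i^2/h_i^3$. The form is therefore $\sum_i12\delta_i^2/(n^2h_i^3)$. This is the least Dirichlet energy of an interpolant on a new circle, in which the $i$-th gap has length $n^2h_i^3/12$.

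The $nh_i$ are distributed as i.i.d.\ standard exponential variables divided by their empirical mean, and the third moment of such a variable is $6$. So the change of variables converges uniformly in probability to $x\mapsto x/2$. The empirical measure then converges to the uniform law on a circle of length $1/2$. Since $H^1$ embeds compactly in the continuous functions, the min--max values converge to those of $\int_0^{1/2}(u')^2\big/\big(2\int_0^{1/2}u^2\big)$. The second of these is $8\pi^2$. Hence $c_\star=2$.

\medskip\noindent\textbf{Langevin dynamics at low temperature~~}
Assume $\min V=0$. Put $H=\max V$ and $Z_T=\int e^{-V/T}$, so that $T\log Z_T\to0$. Fix a ball $B$ on which $V\ge H-\delta$, and a $j$-dimensional space of smooth functions supported in $B$. The min--max principle gives
\[
|\lambda_j[a_0]|\le C_{j,\delta}\,\frac{\sup_Bp^\kappa}{\inf_Bp}\le C_{j,\delta}\,Z_T^{1-\kappa}\,e^{-((\kappa-1)H-\kappa\delta)/T}.
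\]
Letting $T\to0$ and then $\delta\to0$ proves \eqref{eq:lowT} for $t=0$. For $t>0$, use $a_t\preceq t\,a_0$.

\end{document}
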